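# Shapes with Paths and Counting: A Complexity Tetrachotomy for SHACL Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SHACL shape *fits* positive and negative example nodes of a data graph if it holds at all of the former and none of the latter. Gortworst, Okulmus, Ortiz and Turhan proved that fitting existence is ExpTime-complete for the fragment $\mathcal{ELI}^*$ and asked for an extension towards full SHACL. We settle this problem for their full shape grammar without nominals, and for every fragment obtained by adding a subset of its eleven further constructors to $\mathcal{EL}$. With no background catalogue, or one under the well-founded semantics, each case is in PTime or complete for NP, PSpace or ExpTime. Under the stable and supported semantics, the PTime cases become NP-complete. The full language is PSpace-complete.

For the full language without a background catalogue, we also show that a most specific fitting of exponential size exists whenever any fitting does. Letting the learner write recursive declarations then adds no separating power under the well-founded semantics, and makes fitting existence equivalent to graph isomorphism under brave stable or supported validation.

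## 1 Introduction

SHACL [18] is the W3C language for constraining RDF graphs. Many graphs were built without such constraints, so their shapes have to be recovered from the data. Gortworst, Okulmus, Ortiz and Turhan [16] formalised this task as a *fitting problem*: find a shape that separates given positive nodes from given negative nodes, possibly using names from a given recursive catalogue. Their target language $\mathcal{ELI}^*$ has conjunction and existential restrictions over roles, inverse roles and their Kleene stars. They prove that fitting existence is ExpTime-complete, and they study most specific fittings.

They leave open the extension towards full SHACL, naming counting, counting over paths, path equality, closedness and regular path expressions. Several of these constructors detect whether two walks end in the same node. They are therefore not invariant under unravelling, on which the methods of [16] rest.

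**Example 1.** Order $p$ has two items from different suppliers, and order $q$ has two items from one supplier. No $\mathcal{ELI}^*$ shape separates $p$ from $q$, but $\exists^{\ge2}(\mathit{item}\cdot\mathit{supplier}).\top$ does.

We classify fitting existence for every combination of the constructors in the grammar of [16]. As in that work we exclude nominals, which would let a shape list the positive examples. *Full SHACL* means this nominal-free language throughout. Call a fragment *comparing* if it has counting, path equality or path disjointness. Without a catalogue, or under the well-founded semantics, the complexity is given by the first row that applies (Theorem 1).

| Fragment | Fitting existence |
|---|---|
| has neither $\lor$ nor $\neg$ | ExpTime-complete |
| is comparing and has sequence paths | PSpace-complete |
| is comparing and has alternative paths and star | NP-complete |
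| has counting and alternative paths, but no $\neg$ | NP-complete |
| any other | in PTime |

Thus fitting is easier for full SHACL than for $\mathcal{ELI}^*$, unless PSpace = ExpTime. We also classify the case of one positive example (Theorem 2). There, adding counting over plain roles to $\mathcal{EL}$ already raises the complexity from PTime to ExpTime.

For full SHACL we characterise the nodes that no shape separates (Theorem 3). We show that most specific and most general fittings exist whenever a fitting does, and that exponential size is sufficient and sometimes necessary (Theorem 4). Finally, we let the learner write the recursive catalogue itself. Here the choice of semantics matters: the problem stays PSpace-complete under the well-founded semantics, and is equivalent to graph isomorphism under the other two (Theorem 5). Theorems 2–5 are stated without a background catalogue.

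Fitting existence is known to be ExpTime-complete for $\mathcal{EL}$ and $\mathcal{ELI}$ [14, 10], and we reduce from the former. Fitting has also been studied for regular path queries [3, 6] and for description logics that count over roles [15]. The result closest to our PSpace bound is that of Abriola et al. [1] on bisimilarity for XPath with data comparisons, a logic without counting. Our main difficulty is to build nodes that remain indistinguishable under nested counting over all two-way regular paths. We use twisted double covers of a cycle, an idea from finite model theory [9, 13], and let an automaton hide the twist. Our upper bounds build on computing with the finitely many meanings of expressions, as in [19], and on partition refinement [17]. The PTime cases that amount to simulation or graded bisimulation are classical. The link to graph isomorphism parallels a result of Arenas and Diaz on first-order definability [4].

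## 2 Preliminaries

A *data graph* $G=(V,E,\ell)$ has finitely many nodes, edges labelled by role names, and a set $\ell(v)$ of class names at each node. A *letter* is a role $r$ or an inverse role $r^-$. Shapes and paths are given by

$$\varphi\to\top\mid A\mid S\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\neg\varphi\mid\exists^{\ge k}\pi.\varphi\mid\mathsf{eq}(\pi,a)\mid\mathsf{disj}(\pi,a)\mid\mathsf{closed}(Q)$$

$$\pi\to r\mid\mathsf{id}\mid\pi^-\mid\pi\cdot\pi\mid\pi\cup\pi\mid\pi^*$$

where $A$ is a class name, $S$ a shape name, $k\ge1$, $a$ a letter and $Q$ a set of roles. We write $\exists$ for $\exists^{\ge1}$, use $\forall$ and $\exists^{=k}$ as the usual abbreviations, and identify a set of paths with its union.

A *walk* may traverse an $r$-edge forwards, spelling $r$, or backwards, spelling $r^-$. A path $\pi$ defines a nonempty regular language $L(\pi)$ over letters, and a *$\pi$-walk* is a walk that spells a word of $L(\pi)$. Let $\pi(v)$ be the set of endpoints of $\pi$-walks from $v$. At a node $v$:

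- $\exists^{\ge k}\pi.\varphi$ holds if at least $k$ nodes of $\pi(v)$ satisfy $\varphi$; the nodes of $\pi(v)$ satisfying $\varphi$ are its *witnesses*;
- $\mathsf{eq}(\pi,a)$ holds if $\pi(v)=a(v)$, and $\mathsf{disj}(\pi,a)$ holds if $\pi(v)\cap a(v)=\emptyset$;
- $\mathsf{closed}(Q)$ holds if every edge leaving $v$ has its role in $Q$.

Shape names are evaluated by an *assignment* $\alpha$, which maps them to subsets of $V$.

A *catalogue* is a finite set of declarations $S:=\varphi_S$, one for each name it uses. We recall the supported (SUS) [11], stable (STS) [2] and well-founded (WFS) [21] semantics in fixpoint form [7]. Let $T(\alpha,\beta)$ map each $S$ to the extension of $\varphi_S$, reading names under an even number of negations from $\alpha$ and the others from $\beta$. Let $\Phi(\beta)$ be the least fixpoint of $T(\cdot,\beta)$. An assignment $\alpha$ is *supported* if $\alpha=T(\alpha,\alpha)$ and *stable* if $\alpha=\Phi(\alpha)$. The *well-founded* assignment is the least fixpoint of $\Phi\circ\Phi$. It is computable in polynomial time, and being stable or supported can be checked in polynomial time. Our proofs apply equally to the level-based definition of STS in [2].

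## 3 Fitting Problems for SHACL Fragments

A *fragment* is a subset $F$ of

$$\{\lor,\ \neg,\ \mathsf{cnt},\ \mathsf{eq},\ \mathsf{disj},\ \mathsf{closed},\ \mathsf{id},\ \mathsf{inv},\ \mathsf{seq},\ \mathsf{alt},\ \mathsf{star}\}.$$

An *$F$-shape* may use $\top$, names, $\land$, $\exists$, roles, and the constructors in $F$. Here $\mathsf{cnt}$ permits $k>1$, and the last four permit $^-$, $\cdot$, $\cup$ and $^*$. So $\mathcal{EL}$ is $\emptyset$ and $\mathcal{ELI}^*$ is $\{\mathsf{inv},\mathsf{star}\}$. A fragment is *conjunctive* if it contains neither $\lor$ nor $\neg$, and *comparing* if it contains $\mathsf{cnt}$, $\mathsf{eq}$ or $\mathsf{disj}$.

**Definition 1 (after [16]).** A *fitting instance* $(G,\mathcal C,P,N,\Sigma)$ consists of a data graph, a catalogue, sets $P\ne\emptyset$ and $N$ of nodes, and a finite signature with at least one role. An *$F$-fitting* under a semantics is an $F$-shape over $\Sigma$ that holds on all of $P$ and nowhere on $N$, for some assignment that the semantics gives to $G$ and $\mathcal C$.

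The catalogue is not restricted to $F$. An instance is *plain* if its catalogue is empty. Fixing an assignment and treating shape names as classes turns any instance into a plain one. Nominals for a given set of nodes can likewise be treated as classes, so permitting them does not change Theorem 1.

## 4 Complexity of Fitting Existence

Until Theorem 1, all instances are plain. We first prove the lower bounds, with $\Sigma$ the signature of the graph. In each reduction, yes-instances have a fitting in a small fragment and no-instances have none in a large fragment. This covers all fragments in between.

**Twisted cycles.** Let $A$ and $B$ be graphs without classes or common edges that share exactly two nodes, the *entry* and the *exit*, and have no loops at these. A *base graph* has four *hubs* $s_j$, $j\in\mathbb Z_4$, and copies $A_j,B_j$ of $A,B$ with entry $s_j$ and exit $s_{j+1}$. Edges of the $A_j$ are *loose*, and edges of the $B_j$ are *rigid*. There is a rigid $t$-loop at $s_0$, for a fresh role $t$. We may add further rigid loops at $s_0$ and arbitrary loose edges.

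Define weights $\tau_0,\tau_1$ in $\mathbb Z_2$ on rigid edges. The weight $\tau_0$ is $1$ only on the $t$-loop. The weight $\tau_1$ is $1$ exactly on the $t$-loop and on the edges of $B_3$ incident with $s_0$.

For $i\in\{0,1\}$, the graph $G_i$ has nodes $(x,b)$, with $x$ a base node and $b\in\mathbb Z_2$. A loose $r$-edge from $x$ to $y$ gives all four $r$-edges $(x,b)\to(y,b')$. A rigid $r$-edge $e$ gives the two $r$-edges $(x,b)\to(y,b+\tau_i(e))$. Our instances use the disjoint union of $G_0$ and $G_1$, and the examples are $o_i=(s_0,0)\in G_i$.

A base walk is *loose* if it uses a loose edge, and *rigid* otherwise. By construction:

> (∗) In $G_i$, we have $(y,b')\in\pi((x,b))$ iff some base $\pi$-walk from $x$ to $y$ is loose, or is rigid with total $\tau_i$-weight $b+b'$.

A rigid walk is *crossing* if it visits two distinct hubs. It then contains a *passage*: a subwalk from one end of some $B_j$ to the other through inner nodes of $B_j$. A path $\pi$ is *blind* if, for every crossing $\pi$-walk, there is a loose $\pi$-walk with the same start and end.

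**Lemma 1.** *If all paths in $\varphi$, including second arguments of $\mathsf{eq}$ and $\mathsf{disj}$, are blind, then $\varphi$ holds at $o_0$ iff it holds at $o_1$.*

*Proof.* Fix a base node $x$, say in $A_j\cup B_j$, and let $m=(j+2)\bmod 4$. A rigid walk from $x$ that is not crossing uses no edge of $B_m$. Put $\sigma(y)=1$ for the nodes $y$ of $\{s_0\}\cup B_0\cup\dots\cup B_{m-1}$, and $\sigma(y)=0$ otherwise. Every rigid edge $e$ outside $B_m$, with ends $y,z$, satisfies $\tau_0(e)+\tau_1(e)=\sigma(y)+\sigma(z)$. So the two weights of a rigid non-crossing walk from $x$ to $y$ differ by $\sigma(x)+\sigma(y)$.

Consider the bijection $f_x(y,b')=(y,b'+\sigma(x)+\sigma(y))$ from the nodes of $G_0$ to those of $G_1$. For every blind $\pi$, it maps the set $\pi((x,b))$ of $G_0$ onto the set $\pi((x,b))$ of $G_1$. Indeed, if a loose $\pi$-walk leads from $x$ to $y$, both sets contain both copies of $y$. Otherwise all $\pi$-walks from $x$ to $y$ are rigid and not crossing, and the claim follows from (∗).

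We show by induction that the truth of each subshape at $(x,b)\in G_i$ depends only on $x$. It does not depend on $b$, since swapping the two copies of every node is an automorphism of $G_i$. Independence of $i$ is clear for $\mathsf{closed}$ and the Boolean cases. For $\mathsf{eq}$ and $\mathsf{disj}$ it holds because the same bijection $f_x$ serves both arguments. For $\exists^{\ge k}\pi.\psi$ it holds because $f_x$ preserves first components, and hence witnesses. ∎

**Proposition 1.** *If $F$ is comparing and $\mathsf{seq}\in F$, then $F$-fitting existence is PSpace-hard, even with $|P|=|N|=1$, six roles and no classes.*

*Proof.* It is PSpace-hard to decide whether an NFA $\mathfrak A$ over a binary alphabet $\Delta$ rejects some word [20]. We use the roles $\Delta\cup\{c,d,g,t\}$.

- $B$ has one inner node $z$, with a $c$-edge from the entry, a $d$-edge to the exit, and a loop for each role in $\Delta$.
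- $A$ contains the transition graph of $\mathfrak A$, with $c$-edges from the entry to the initial states and $d$-edges from the final states to the exit.
- $A$ has two more nodes $y,y'$, with a $c$-edge from the entry to $y$ and a $d$-edge from $y'$ to the exit. For each role in $\Delta$ there are loops at $y$ and $y'$, and an edge from $y'$ to $y$.
- At $s_0$ we add a rigid loop for each role in $\Delta\cup\{c,d,g\}$.

*Claim: if $\mathfrak A$ accepts all words shorter than $2|\pi|$, then $\pi$ is blind.* Take a crossing $\pi$-walk and a passage in it. The passage or its reversal spells $cud$, where $u$ consists of roles from $\Delta$ and their inverses. The language $L(\pi)$ has an NFA with at most $2|\pi|$ states, and $u$ is read on loops at $z$. So we can shorten the passage until $|u|<2|\pi|$, keeping a $\pi$-walk. Now $A$ has a walk from entry to exit spelling $cud$. It runs through $\mathfrak A$ if $u\in\Delta^*$, and through $y$ and $y'$ if $u$ contains an inverse letter. Substituting it, reversed if necessary, for the passage gives a loose $\pi$-walk. This proves the claim.

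If $\mathfrak A$ accepts every word, Lemma 1 shows that no shape separates $o_0$ and $o_1$.

Suppose that $\mathfrak A$ rejects $w$, and let $\pi$ be the sequence of roles $(cwd)^4g$. No block $cwd$ can be completed through an $A_j$. So each block either advances to the next hub through $B_j$ or stays on the loops at $s_0$. The final $g$ requires the walk to end at $s_0$. Hence exactly two base $\pi$-walks start at $s_0$: one stays there, and one goes round the cycle. By (∗),

$$\pi(o_0)=\{(s_0,0)\},\qquad\pi(o_1)=\{(s_0,0),(s_0,1)\}.$$

Thus $\mathsf{eq}(\pi,g)$ and $\mathsf{disj}(\pi,t)$ hold at $o_0$ but not at $o_1$, while $\exists^{\ge2}\pi.\top$ holds at $o_1$ but not at $o_0$. We choose which example is positive according to the constructor available in $F$. ∎

**Proposition 2.** *If $F$ is comparing, $\mathsf{alt},\mathsf{star}\in F$ and $\mathsf{seq}\notin F$, then $F$-fitting existence is NP-hard, even with $|P|=|N|=1$.*

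*Proof.* Take a CNF formula with $h\ge2$ clauses, and use the literals over its variables as roles. The graph $B$ is a chain $z_0,\dots,z_h$ from entry to exit, with an $l$-edge from $z_{i-1}$ to $z_i$ for each literal $l$ of clause $i$. For each variable $x$, the graph $A$ has a separate two-edge path from entry to exit, labelled $x$ and then $\bar x$. Add loose $f$-edges from $s_0$ to all other base nodes, and loose $g$-edges from $s_0$ to all base nodes including $s_0$.

Suppose the formula is unsatisfiable. A path without sequence is equivalent to a union of paths of the forms $\mathsf{id}$, $a$ and $\Gamma^*$, with $\Gamma$ a set of letters. The first two forms have no crossing walks. If a $\Gamma^*$-walk has a passage from entry to exit, then $\Gamma$ contains a literal of every clause, and so contains some $x$ and $\bar x$. The passage can then be rerouted through $A_j$. The other direction is symmetric, with inverse letters. All these paths are therefore blind, and there is no fitting.

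Now let $\Gamma$ be the set of true literals of a satisfying valuation. A $\Gamma^*$-walk can go round the cycle but cannot pass through any $A_j$. So $(s_0,1)\in\Gamma^*(o_i)$ iff $i=1$. Hence $\mathsf{disj}(\Gamma^*,t)$ holds at $o_0$ but not at $o_1$, and $\mathsf{eq}(\Gamma^*\cup f,g)$ holds at $o_1$ but not at $o_0$. Moreover, $\Gamma^*(o_1)$ contains both copies of every base node reached, so it is larger than $\Gamma^*(o_0)$. Some $\exists^{\ge k}\Gamma^*.\top$ therefore holds at $o_1$ but not at $o_0$. ∎

**Shielding.** Without negation, we can neutralise most constructors by treating the positive and the negative side differently. Let $H^+$ and $H^-$ be graphs over the roles $R=\{r_1,\dots,r_m\}$.

The graph $G^+$ has nodes $(x,z)$, with $x$ in $H^+$ and *layer* $z\in\mathbb Z_{2m+1}$. Layer $0$ is a copy of $H^+$, which we identify with $H^+$. The other layers carry no classes. For each $i$, every node $(x,z)$ has an $r_i$-loop and an $r_i$-edge to $(x,z+i)$. Let $M$ be the number of nodes of $G^+$.

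The graph $G^-$ extends $H^-$ by sets $K$ and $U$ of $M$ nodes each. Nodes of $K$ carry all classes, and nodes of $U$ carry none. For every role, add loops at all nodes, edges from $K$ to all nodes, edges from all nodes to $U$, and all edges from $U$ to $K$. We may add further edges from $H^-$ to $K$. Our instances use the disjoint union of $G^+$ and $G^-$.

**Lemma 2.** *Let $\varphi$ be negation-free and true on a nonempty set $Z$ of nodes of $G^+$.*

1. *$\varphi$ holds on $K$.*
2. *If the nodes of $Z$ have no common class, and $\varphi$ is $\lor$-free or $|Z|=1$, then $\varphi$ holds on $U$.*
3. *$\varphi$ holds everywhere in $G^-$ if it is an $\mathsf{eq}$, $\mathsf{disj}$ or $\mathsf{closed}$ atom, or has the form $\exists^{\ge k}\pi.\psi$ with $L(\pi)\not\subseteq R\cup\{\varepsilon\}$.*

*Proof.* We first treat the atoms in (3). Because of the loops, $\mathsf{disj}$ atoms hold nowhere in $G^+$, and $\mathsf{closed}(Q)$ holds there only for $Q=R$. Put $e_{r_i}=i$ and $e_{r_i^-}=-i$. For $v$ in layer $z$, the set $a(v)$ meets exactly the layers $z$ and $z+e_a$. Using loops, a word containing a letter $b\ne a$ reaches layer $z+e_b$, and a word containing $a$ twice reaches layer $z+2e_a$. Both differ from $z$ and $z+e_a$. So $\mathsf{eq}(\pi,a)$ holds at $v$ only if $a\in L(\pi)\subseteq\{\varepsilon,a\}$. Such an atom holds at every node with an $a$-loop.

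We prove (1) and (2) by induction. For (1) we may assume $|Z|=1$. The cases of classes, $\land$ and $\lor$ are immediate. Let $\varphi=\exists^{\ge k}\pi.\psi$. If $L(\pi)=\{\varepsilon\}$, then $k=1$ and $\varphi$ is equivalent to $\psi$. Otherwise, $k\le M$ and $\psi$ holds on $K$ by induction. Every nonempty word leads from each node of $K\cup U$ to all of $K$, so $\varphi$ holds on $K\cup U$.

Finally, a word that has an inverse letter or length at least two leads from every node of $G^-$ to all of $K$. With (1), this completes (3). ∎

**Proposition 3.** *For conjunctive $F$, $F$-fitting existence is ExpTime-hard, even with one role. If $\mathsf{cnt}\in F$, this holds with $|P|=|N|=1$.*

*Proof.* It is ExpTime-hard to decide whether a graph $H$ with positive nodes $P_0$ and one negative node $q_0$ has an $\mathcal{EL}$ fitting [14, Theorem 12]. We may assume $|P_0|\ge2$. We may also assume that $H$ has no classes, by replacing each class with edges of a fresh role into a fresh sink.

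Let $H'$ have the nodes $(v,a,i)$, for nodes $v$ and roles $a$ of $H$ and $i\in\mathbb Z_2$. The node $(v,a,i)$ has the single class $X_{a,i}$. It has an $r$-edge to $(v',a',i+1)$ whenever $H$ has an $a'$-edge from $v$ to $v'$. Fix a role $a_0$, and put $P=P_0\times\{a_0\}\times\{0\}$.

Let $H^+$ be $H'$ with a new classless node $p$ that has $r$-edges to $P$. To obtain $H^-$, replace each node of $H'$ by $M$ copies and each edge by all edges between the corresponding copies. Add a classless node $q$ with $r$-edges to all copies of $(q_0,a_0,0)$ and to $|P|-1$ nodes of $K$.

The first instance has positives $P$ and one copy of $(q_0,a_0,0)$ as its negative. The second, used when $\mathsf{cnt}\in F$, has positive $p$ and negative $q$.

Translate $\mathcal{EL}$ shapes by $(\exists a.C)^i=\exists r.(X_{a,i+1}\land C^{i+1})$, commuting with $\top$ and $\land$. Then $C^i$ holds at $(v,a,i)$, or at a copy of it, iff $C$ holds at $v$. So if $C$ fits in $H$, then $C^0$ fits the first instance and $\exists^{\ge|P|}r.(X_{a_0,0}\land C^0)$ fits the second.

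Conversely, for a nonempty set $Y$ of nodes of $H$, write $Y\preceq y$ if $y$ satisfies every $\mathcal{EL}$ shape that holds on $Y$. If $H$ has no fitting, then $P_0\preceq q_0$.

*Claim: if $Y\preceq y$ and an $F$-shape $\varphi$ holds in $G^+$ at $(v,a,i)$ for all $v\in Y$, then $\varphi$ holds at every copy of $(y,a,i)$.*

We use induction on $\varphi$. Classes and conjunctions are immediate, as is the case $L(\pi)=\{\varepsilon\}$ of $\exists^{\ge k}\pi.\psi$. By Lemma 2(3), and because all nodes have loops, only $\varphi=\exists^{\ge k}r.\psi$ remains. Let $Z$ be the set of all witnesses at the nodes $(v,a,i)$, $v\in Y$. There are three cases.

- If $Z$ has no common class, then $U$ supplies $M\ge k$ witnesses by Lemma 2(2).
- If the common class has index $i$, then each node is its own only witness. So $k=1$, and we use the induction hypothesis and the loop.
- Otherwise $Z=Y'\times\{a'\}\times\{i+1\}$, and every node of $Y$ has an $a'$-successor in $Y'$. Then $y$ has an $a'$-successor $y'$ with $Y'\preceq y'$. For if not, some conjunction $C$ would hold on $Y'$ and at no $a'$-successor of $y$, and $\exists a'.C$ would contradict $Y\preceq y$. By induction, the $M$ copies of $(y',a',i+1)$ are witnesses.

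The claim shows that the first instance has no fitting. For the second, we show by induction that $q$ satisfies every $F$-shape true at $p$. Again only $\exists^{\ge k}r.\psi$ needs attention. If $k<|P|$, the successors of $q$ in $K$ suffice. If the witnesses at $p$ have no common class, $U$ suffices. Otherwise the witnesses are exactly $P$, and the claim applies. ∎

**Proposition 4.** *If $\mathsf{cnt},\mathsf{alt}\in F$ and $\neg,\mathsf{seq},\mathsf{star}\notin F$, then $F$-fitting existence is NP-hard, even with $|P|=|N|=1$.*

*Proof.* We reduce from Set Cover: given sets $D_r\subseteq D$ for $r\in R$, with $D\neq\emptyset$, and $h\le|R|$, do at most $h$ of them cover $D$?

The graph $H^+$ has a classless node $p$ and, for each $d\in D$, a group of $h+1$ nodes of class $X$. The node $p$ has $r$-edges to this group iff $d\in D_r$. The graph $H^-$ is a classless node $q$. It has edges of every role to the same $(h+1)(|D|-1)$ nodes of $K$, and for each role an edge to one further node of $K$, distinct for distinct roles.

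Along a nonempty $\Gamma\subseteq R$, the numbers of $X$-nodes reached from $p$ and from $q$ are

$$(h+1)\,\Big|\bigcup_{r\in\Gamma}D_r\Big|\qquad\text{and}\qquad(h+1)(|D|-1)+|\Gamma|.$$

The first is larger iff $\Gamma$ is a cover of size at most $h$. In that case $\exists^{\ge(h+1)|D|}\Gamma.X$ holds at $p$ and not at $q$.

If there is no such cover, then $q$ satisfies every $F$-shape true at $p$, by induction. As before, only $\exists^{\ge k}\Gamma.\psi$ with $\emptyset\ne\Gamma\subseteq R$ needs attention. If some witness at $p$ has no class, then $\psi$ holds on $U$ by Lemma 2(2). Otherwise all witnesses are $X$-nodes, so $k\le|\Gamma(q)\cap K|$ and Lemma 2(1) applies. ∎

**Definable relations.** We turn to upper bounds. Fix $F$, $\Sigma$ and a graph with $n$ nodes. A set or binary relation is *definable* if it is the extension of an $F$-shape or $F$-path over $\Sigma$. Letters now range over those that $F$ and $\Sigma$ permit.

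**Lemma 3.** *Definability of a relation is decidable in PSpace. Every definable relation is defined by an $F$-path of size $2^{O(n^2)}$, and by one of polynomial size if $\mathsf{seq}\notin F$.*

*Proof.* Let an *$F$-word* be a nonempty sequence of letters, of length one if $\mathsf{seq}\notin F$. A *factor* is one of the following:

- a letter;
- $\mathsf{id}$, if $\mathsf{id}\in F$;
- if $\mathsf{star}\in F$, an expression $(w_1\cup\dots\cup w_m)^*$ with $F$-words $w_i$ and $1\le m\le n^2$, where $m=1$ if $F$ contains neither $\mathsf{alt}$ nor $\mathsf{seq}$.

We claim that the definable relations are those given by unions of at most $n^2$ products of factors. Here the outer union has one operand unless $\mathsf{alt}\in F$, and each product has one operand unless $\mathsf{seq}\in F$.

Each such expression is equivalent to an $F$-path. The only nontrivial case is a starred factor with $\mathsf{seq}\in F$ and $\mathsf{alt}\notin F$, and this factor equals $(w_1^*\cdots w_m^*)^*$.

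Conversely, take an $F$-path, push inverses down to the roles, and consider an outermost starred subpath $\rho^*$. If $\rho$ has no letter, then $\rho^*$ equals $\mathsf{id}$, and $\mathsf{id}\in F$. Otherwise, if $\mathsf{seq}\notin F$, then $\rho^*$ is the star of the set of letters in $\rho$. If $\mathsf{seq}\in F$, it is the star of the set of nonempty words of $L(\rho)$. In both cases $n^2$ words suffice on our graph. Distributing products over unions and dropping redundant operands proves the claim.

The relation of an $F$-word can be guessed one letter at a time, and that of a product one factor at a time. This gives a constant number of nested nondeterministic polynomial-space procedures, so Savitch's theorem applies. A shortest word or product for a relation has no two prefixes with the same relation, which gives the size bounds. ∎

**Proposition 5.** *For every $F$, $F$-fitting existence is in ExpTime.*

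*Proof.* List the definable relations by Lemma 3. Start with the extensions of $\top$ and of all atoms, and close this family under the operations of $F$, using thresholds $k\le n+1$. There are at most $2^n$ sets, so this takes exponential time. Then look for a set that contains $P$ and avoids $N$. ∎

**Refinement.** Let $F$ be non-conjunctive, so that definable sets are closed under union. For a list $\mathcal X$ of definable sets, write $u\sqsubseteq v$ if every member of $\mathcal X$ that contains $u$ also contains $v$. Every nonempty upward closed set is a union of at most $n$ intersections of members of $\mathcal X$, and so is definable.

A *test* is the extension of an atom, or a set $\{v:|\pi(v)\cap C|\ge k\}$ with $C$ nonempty and upward closed, as far as $F$ and $\Sigma$ permit. Tests are definable. A test *splits* $(u,v)$ if $u\sqsubseteq v$ and the test contains $u$ but not $v$.

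The *refinement procedure* starts with the empty list. While some test splits a pair, it adds that test to $\mathcal X$, together with its complement if $\neg\in F$.

**Lemma 4.** *The procedure stops after at most $n^2$ rounds. An $F$-fitting exists iff no pair of $P\times N$ then lies in $\sqsubseteq$. In that case there is an $F$-fitting of exponential size.*

*Proof.* Each round removes a pair from $\sqsubseteq$. At the end all tests are upward closed. By induction on shapes, so are all definable sets; for negation, note that $\sqsubseteq$ is an equivalence if $\neg\in F$. Hence a remaining pair of $P\times N$ rules out a fitting. If there is no such pair, the upward closure of $P$ is definable and avoids $N$.

Each round multiplies the size of the defining shapes by at most a polynomial and adds a path of size $2^{O(n^2)}$. This gives the size bound. ∎

The next lemma relates counts over unions to counts of individual endpoints. For a finite nonempty set $W$ of paths, let $\mathrm{tp}(x,y)=\{w\in W:y\in w(x)\}$. For a set $C$ of nodes, let $\#_x(\theta)$ be the number of $y\in C$ with $\mathrm{tp}(x,y)=\theta$.

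**Lemma 5.** *If $\#_u(\theta)=\#_v(\theta)$ for all $\theta\ne\emptyset$, then $|\Gamma(u)\cap C|=|\Gamma(v)\cap C|$ for all $\Gamma\subseteq W$. Otherwise, let $\theta$ be a minimal nonempty set with $\#_u(\theta)\ne\#_v(\theta)$. Then the two counts differ for $\Gamma=W$ or for $\Gamma=W\setminus\theta$.*

*Proof.* The number $|\Gamma(x)\cap C|$ is the sum of $\#_x(\theta')$ over all $\theta'$ that meet $\Gamma$. This gives the first statement, and also

$$|W(x)\cap C|-|(W\setminus\theta)(x)\cap C|=\sum_{\emptyset\ne\theta'\subseteq\theta}\#_x(\theta').$$

By minimality of $\theta$, the right-hand side differs for $x=u$ and $x=v$. ∎

**Theorem 1.** *For plain instances, and for arbitrary instances under WFS, $F$-fitting existence is*

- *(a) ExpTime-complete if $F$ is conjunctive.*

*For non-conjunctive $F$, it is*

- *(b) PSpace-complete if $F$ is comparing and $\mathsf{seq}\in F$;*
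- *(c) NP-complete if $F$ is comparing, $\mathsf{seq}\notin F$, $\mathsf{alt}\in F$, and either $\mathsf{star}\in F$, or $\mathsf{cnt}\in F$ and $\neg\notin F$;*
- *(d) in PTime otherwise.*

*Under STS and SUS, cases (a)–(c) are unchanged and case (d) is NP-complete.*

*Proof.* Consider plain instances first. Propositions 1–4 give the lower bounds, and Proposition 5 completes (a).

For (b), run the refinement procedure and store only the sets in $\mathcal X$. By Lemma 3, all tests can be enumerated in polynomial space.

For (c), every test has a description of polynomial size. Guess a sequence of at most $n^2$ rounds, and accept if it removes all pairs of $P\times N$.

For (d), we must find a splitting test in polynomial time whenever one exists. Classes can be tried one by one. If $\mathsf{closed}(Q)$ splits $(u,v)$, we can take $Q$ to be the set of roles leaving $u$.

If $\mathsf{cnt}\notin F$, the only existential tests we need are those with a single letter and with $C$ the upward closure of one node. Indeed, if all of these are upward closed, then so are all existential tests, by taking unions and by induction on words. This settles the non-comparing fragments. The remaining fragments lack $\mathsf{seq}$.

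Suppose $\mathsf{alt}\notin F$. There are $O(|\Sigma|)$ paths up to equivalence, so we can try all $\mathsf{eq}$ and $\mathsf{disj}$ atoms. For counting, given $u\sqsubseteq v$ and $\pi$, use bipartite matching to seek an injection $f:\pi(u)\to\pi(v)$ with $x\sqsubseteq f(x)$ for all $x$. If there is one, no counting test over $\pi$ splits $(u,v)$. Otherwise we obtain a set $Z\subseteq\pi(u)$ that violates Hall's condition. Its upward closure and $k=|Z|$ give a splitting test.

Suppose $\mathsf{alt}\in F$. Then $\mathsf{star}\notin F$, so paths are nonempty subsets $\Gamma$ of the set $W$ of letters, extended by $\mathsf{id}$ if available.

- If $\mathsf{disj}(\Gamma,a)$ splits $(u,v)$, so does $\mathsf{disj}(b,a)$ for some $b\in\Gamma$.
- If $\mathsf{eq}(\Gamma,a)$ splits $(u,v)$, then $\Gamma\subseteq\Gamma_u=\{b\in W:b(u)\subseteq a(u)\}$. If $\Gamma(v)\not\subseteq a(v)$, then $\mathsf{eq}(\Gamma_u,a)$ splits the pair as well. Otherwise $\Gamma(v)$ misses some $y\in a(v)$, and we can replace $\Gamma$ by $\{b\in\Gamma_u:y\notin b(v)\}$.
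- If $\mathsf{cnt}\in F$, then $\neg\in F$ and $\sqsubseteq$ is an equivalence. Counts add up over its classes, so we may take $C$ to be one class. By Lemma 5, it suffices to try $\Gamma=W$ and the nonempty sets $W\setminus\mathrm{tp}(x,y)$.

Each case leaves polynomially many candidates, which proves (d).

Under WFS we first compute the assignment. Under STS and SUS we enumerate the assignments in cases (a) and (b), and guess one in cases (c) and (d).

For NP-hardness of (d) under STS and SUS, write a CNF formula $\psi$ without negation over names $X$ and $\bar X$. Take a one-node graph with $P=V$ and $N=\emptyset$. Declare $X:=\neg\bar X$ and $\bar X:=\neg X$ for each variable, and $Y:=\neg Y\land\neg\psi$. A fitting, namely $\top$, exists iff there is a stable (respectively, supported) assignment. This holds iff $\psi$ is satisfiable. ∎

**Theorem 2.** *For plain instances with one positive example, Theorem 1 remains valid, except that a conjunctive $F$ without $\mathsf{cnt}$ has the complexity of $F\cup\{\lor\}$. The lower bounds need only one negative example.*

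*Proof.* Let a shape without negation and counting hold at a node. Choose one true disjunct and one witness at every step. This yields a $\lor$-free shape that holds at the node and implies the original one. So $F$ and $F\cup\{\lor\}$ have the same yes-instances in the exceptional case. All other lower bounds were proved with $|P|=|N|=1$. ∎

## 5 Most Specific Fittings in Full SHACL

We now describe exactly what full SHACL can separate. Instances are plain, and the results transfer to WFS by fixing the assignment.

The *$\Sigma$-type* of a node records its classes from $\Sigma$ and whether some edge with a role outside $\Sigma$ leaves it. Types are expressible using $\mathsf{closed}$. Let $L(u,x)$ be the set of words over $\Sigma$-letters spelled by walks from $u$ to $x$. Let $\omega$ be the star of the union of all $\Sigma$-letters, so that $\omega(u)$ is the connected $\Sigma$-component of $u$.

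**Definition 2.** A relation $Z$ on nodes is a *path bisimulation* if, for all $(u,v)\in Z$, the nodes $u$ and $v$ have the same $\Sigma$-type and there is a bijection $f:\omega(u)\to\omega(v)$ with

$$(x,f(x))\in Z\quad\text{and}\quad L(u,x)=L(v,f(x))\qquad\text{for all }x\in\omega(u).$$

**Theorem 3.** *Two nodes satisfy the same shapes over $\Sigma$ iff a path bisimulation relates them. A plain instance has a full SHACL fitting iff no path bisimulation relates a positive to a negative node. It then has one without $\mathsf{eq}$, $\mathsf{disj}$ and $\mathsf{star}$.*

*Proof.* The bijection $f$ maps $\pi(u)$ onto $\pi(v)$ for every $\pi$. By induction, related nodes satisfy the same shapes.

Conversely, let $Z$ be agreement on all shapes without $\mathsf{eq}$, $\mathsf{disj}$ and $\mathsf{star}$. Since the graph is finite, such a shape defines each class $C$ of $Z$. Choose a finite set $W$ of words that distinguishes any two different languages among $\emptyset$ and the $L(x,y)$, writing the empty word as $\mathsf{id}$. Then $\mathrm{tp}(x,y)$ determines $L(x,y)$, and it is nonempty iff $y\in\omega(x)$.

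For $(u,v)\in Z$, we have $|\Gamma(u)\cap C|=|\Gamma(v)\cap C|$ for all $\Gamma\subseteq W$. By Lemma 5, $\#_u(\theta)=\#_v(\theta)$ for every $\theta\ne\emptyset$ and every class $C$. Matching nodes by $C$ and $\theta$ gives $f$, so $Z$ is a path bisimulation. If $Z$ contains no pair of $P\times N$, the union of the classes that meet $P$ gives the required fitting. ∎

So equality and disjointness add no separating power to the other constructors, although they add expressive power [8].

A fitting is *most specific* if it implies every fitting on all graphs, and *most general* if every fitting implies it. Most specific fittings need not exist in $\mathcal{ELI}^*$ [16], and smallest $\mathcal{ELI}$ fittings can be doubly exponential [10]. Neither happens in full SHACL.

**Theorem 4.** *For plain instances and full SHACL:*

1. *If a fitting exists, then there are a most specific and a most general fitting, both of exponential size.*
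2. *There are instances with $O(m)$ nodes over a fixed signature that have a fitting, but where every fitting contains a path of size at least $2^{m-1}$.*

*Proof.* (1) Let $u$ be a node of $G$ and $m=|\omega(u)|$. The shapes true at a node $v$ of any graph depend only on $\omega(v)$ with its $\Sigma$-edges and $\Sigma$-types. Up to isomorphism there are exponentially many such pointed components with $m$ nodes. Each is realised by a graph $H$ with $m$ nodes, using loops with a role outside $\Sigma$ where the types require them.

For every $(H,v)$ that disagrees with $u$ on some shape, apply Lemma 4 to the disjoint union of $G$ and $H$. This gives a shape of exponential size that is true at $u$ and false at $v$. Let $\chi_u$ be the conjunction of these shapes and $\exists^{=m}\omega.\top$. It has exponential size and holds at $u$. Any node of any graph that satisfies $\chi_u$ agrees with $u$ on all shapes over $\Sigma$.

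Hence $\bigvee_{p\in P}\chi_p$ holds on $P$ and implies every fitting. Likewise, $\bigwedge_{q\in N}\neg\chi_q$ fails on $N$ and is implied by every fitting. If a fitting exists, both are fittings.

(2) Over a fixed alphabet, there are NFAs with $O(m)$ states that reject some word but accept all words shorter than $2^m$ [12]. Apply the construction of Proposition 1, which works for any alphabet. A fitting exists. By the claim in that proof, every path of size at most $2^{m-1}$ is blind, so Lemma 1 gives the bound. ∎

## 6 Learning Recursive Catalogues

So far, recursion has occurred only in the given catalogue. We now let the learner introduce it.

**Definition 3.** Consider a plain instance. Let $\mathcal D$ be a catalogue of $F$-shapes over $\Sigma$ and fresh shape names, with a distinguished name $S$. Under a given semantics, $\mathcal D$ *accepts* $v$ if $v\in\alpha(S)$ for some assignment $\alpha$ of that semantics. It is a *recursive $F$-fitting* if it accepts every node of $P$ and no node of $N$.

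This is the usual brave validation, applied to each example. Asking only for one assignment that separates $P$ from $N$ would be trivial, since the learned catalogue could guess an arbitrary set.

A *$\Sigma$-automorphism* is a permutation of $V$ that preserves $\Sigma$-edges and $\Sigma$-types.

**Theorem 5.** *For plain instances:*

1. *Under WFS, a recursive $F$-fitting exists iff an $F$-fitting exists, and the latter needs only paths that occur in the former. The same holds under STS and SUS if $\neg\notin F$.*
2. *Under STS and SUS, a recursive full SHACL fitting exists iff no $\Sigma$-automorphism maps a positive node to a negative node. In that case one can be constructed in polynomial time. Deciding existence is polynomial-time Turing equivalent to graph isomorphism.*

*Proof.* (1) A fitting $\varphi$ gives the catalogue $S:=\varphi$. Conversely, let $\mathcal S$ consist of $\emptyset$ and the sets defined by $F$-shapes over $\Sigma$ whose paths occur in $\mathcal D$. If $\alpha$ and $\beta$ take values in $\mathcal S$, so does $T(\alpha,\beta)$. The empty set causes no difficulty: it is $\neg\top$ if $\neg\in F$, and otherwise it is absorbing for $\land$ and $\exists^{\ge k}$ and neutral for $\lor$.

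The well-founded assignment arises from the empty assignment by finitely many applications of $T$. If $\neg\notin F$, then $T$ ignores its second argument. Acceptance is then given by its least fixpoint under STS and by its greatest fixpoint under SUS. These arise by finite iteration from the empty and the full assignment. In each case the accepted set lies in $\mathcal S$. It contains $P$, so it is nonempty and is defined by a fitting.

(2) A $\Sigma$-automorphism permutes the stable assignments and the supported assignments, so the condition is necessary.

For sufficiency, declare $X_x:=\neg\bar X_x$ and $\bar X_x:=\neg X_x$ for every $x\in V$. Let $\delta_x$ be the conjunction of:

- $X_x$, and $\neg X_y$ for all $y\ne x$;
- a shape expressing the $\Sigma$-type of $x$;
- for each role $r\in\Sigma$ and node $y$, the shape $\exists r.X_y$ if $y\in r(x)$, and $\neg\exists r.X_y$ otherwise.

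Finally, declare

$$S:=\bigvee_{p\in P}\Big(X_p\ \land\bigwedge_{x\in\omega(p)}\exists^{=1}\omega.X_x\ \land\ \forall\omega.\bigvee_{x\in\omega(p)}\delta_x\Big).$$

Under both semantics, the assignments choose the sets $X_x$ freely, and this choice determines the other names. A choice satisfies the disjunct for $p$ at $v$ iff, on $\omega(v)$, it encodes an isomorphism from $\omega(p)$ to $\omega(v)$ that sends $p$ to $v$ and preserves $\Sigma$-edges and $\Sigma$-types. Such an isomorphism extends to a $\Sigma$-automorphism: use its inverse on $\omega(v)$ if the two components differ, and the identity elsewhere. So this catalogue, which has polynomial size, accepts exactly the images of $P$ under $\Sigma$-automorphisms.

The condition can be checked by $|P|\cdot|N|$ isomorphism tests on labelled directed graphs, which reduce to graph isomorphism in the standard way. Conversely, given two undirected graphs, encode their edges symmetrically by one role. Add to each graph a new node with edges of a second role to all its original nodes. Make one new node positive and the other negative. A recursive fitting exists iff the graphs are not isomorphic. ∎

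Under WFS, learning a recursive full SHACL catalogue is therefore PSpace-complete, and by Theorem 4(2) it can require exponential size. Under STS and SUS, polynomial size suffices, and existence is decidable in quasipolynomial time by Babai's algorithm [5].

## 7 Conclusions and Future Work

We have determined the complexity of fitting existence for every combination of the eleven constructors, under all three semantics of the background catalogue. ExpTime-hardness arises in the fragments that lack disjunction and negation. In the other fragments, the cost comes from combining composite paths with counting, equality or disjointness.

Several cases remain open. For conjunctive fragments without counting, we have treated one positive example and arbitrarily many, but not a fixed number greater than one. For learned catalogues under STS and SUS, we have treated the negation-free fragments and full SHACL, but not the other fragments with negation. Constructs of the W3C recommendation outside the grammar of [16], such as order comparisons between values, are not covered. Finally, our results concern the given examples only. How well these fittings generalise to unseen nodes is a separate question.
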